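# The Length of the Initialization Phase in Sequential Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader repeatedly blocks at most $K$ arcs of a network and watches an evader take the path of least expected cost. The policies of Borrero, Sauré and Trigo start with an initialization phase that runs until the response to every interdiction is known. Its output is a polyhedron $\mathcal U$ of cost vectors. We ask how long this phase lasts. Over all networks whose paths have at most $L$ arcs, its worst-case length is exactly $\binom{2L+K}{K}$, and no other procedure improves on this by more than a factor $2K+1$. On a given acyclic network with $m$ arcs and a large enough budget, the relevant quantity is the number of pairs of internally disjoint subpaths with common ends. It gives the optimal worst-case length, and the largest number of facets of $\mathcal U$, up to a factor $m^{O(\log L)}$, and up to a polynomial factor if the network is planar. The quasi-polynomial factor cannot be avoided. On the complete network with a fixed number $\ell$ of layers of $w$ nodes and a large budget, the original procedure can take $\Theta(w^{2\ell})$ periods, while the optimal length is $w^{2\ell-\lfloor\log_2\ell\rfloor-1}$ up to a logarithmic factor.

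*Key words:* Network interdiction, Query complexity, Polyhedral combinatorics, Extremal set theory

## 1. Introduction

**Motivation and Objective.** An interdictor who faces a well-informed evader learns from two sources. The costs observed along the evader's path are noisy, but the choice of that path is not. Borrero et al. (2025) build their analysis on this distinction. They collect all noise-free information in a polyhedron $\mathcal U$, the set of mean cost vectors that explain the evader's response to every interdiction. Their regret lower bound is stated in terms of $\mathcal U$, and their adapted policies first compute $\mathcal U$ and then run a linear bandit algorithm within it.

Because this initialization is finite, it does not appear in asymptotic regret bounds. However, the leader has to carry out each of its interdictions, so its length matters over any finite horizon. Borrero et al. (2025) note that their description of $\mathcal U$ can have exponentially many constraints, and they propose faster computation of $\mathcal U$ as a research direction. They give no bound on the length of the phase other than the number of actions. Our objective is to find this length, and to determine how much a better procedure could save.

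**Model.** In each period the leader blocks at most $K$ arcs of a known network with $m$ arcs, whose source–sink paths have at most $L$ arcs. The evader then takes a shortest remaining path under mean costs that the leader does not know. The phase ends when the observed paths determine all responses. We count periods, and do not charge for computation between them.

**Main contributions.** The first contribution is an exact bound that does not involve the size of the network (Theorem 1). The procedure of Borrero et al. (2025) always stops within $\binom{2L+K}{K}$ periods, and for all $L$ and $K$ there is a network on which this value is attained. On that network every procedure needs at least a fraction $1/(2K+1)$ of this many periods. It follows that a policy that starts by computing $\mathcal U$ can incur regret exponential in $\min\{L,K\}$ while doing so (Corollary 1).

The second contribution identifies what makes a particular network slow to learn. Call two subpaths a *lens* if they have the same ends and are otherwise disjoint. On every acyclic network, the number of lenses bounds the length of the phase. When the budget is large enough to isolate a lens, this bound is tight for all procedures up to a factor $m^{O(\log L)}$, and up to $m^3$ on planar networks (Theorem 2). Lenses can be counted in polynomial time, so the worst-case length can be estimated before the first interdiction.

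The third contribution concerns the layered networks used as test instances by Borrero et al. (2025). For $\ell$ layers of $w$ nodes and a large budget, the largest number of facets of $\mathcal U$ is of order $w^{2\ell-\lfloor\log_2\ell\rfloor-1}$. We give a procedure whose length matches this order, and is optimal, up to a factor $\log w$ (Theorem 3). This also shows that the factor $m^{O(\log L)}$ above is necessary.

**Organization of the manuscript.** Section 2 discusses related work and Section 3 defines the problem. Section 4 gives the tool behind our lower bounds. Section 5 bounds the length in terms of the budget, and Section 6 in terms of the topology. Section 7 concludes. The proofs are in Appendix A.

**Notation.** We write $[k]:=\{1,\dots,k\}$, $\rho(k):=\lfloor\log_2k\rfloor+1$ and $(c)^+:=\max\{c,0\}$. An *interval* is a nonempty set of consecutive integers. For a vector $x$, $|x|$ is its $\ell_1$ norm. For a set of arcs $S$, $\mathbf 1_S$ is its indicator vector and $\nu(S):=\sum_{a\in S}\nu_a$. The network $G=(N,A)$ is directed and may have parallel arcs. A *path* is a simple path from the source to the sink, and every arc lies on some path. We let $\mathcal P(B)$ be the set of paths that avoid $B\subseteq A$.

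## 2. Literature Review

**Sequential interdiction.** Borrero et al. (2016) and Yang et al. (2021) study deterministic costs and bound the time needed to reach an optimal interdiction. Their leader observes exact costs of arcs or paths and only has to find one good action. The initialization phase of Borrero et al. (2025), which is the closest work to ours, uses no cost values and must determine the response to every action. We know of no earlier analysis of its length.

**Learning from queries.** Our lower bounds are bounds on teaching sets in the sense of Goldman and Kearns (1995). Threshold functions can require exponentially large teaching sets (Anthony et al. 1995), and Example 1 is a network version of that fact. Using the inference dimension of Kane et al. (2017), Cohen-Addad et al. (2025) find a minimum-weight member of any set family on $m$ elements with $\tilde O(m^2)$ comparisons. We need the minimizer in every interdicted network, and our results show that this can take exponentially many queries.

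**Combinatorial tools.** The upper bound in Theorem 1 uses the skew set-pair inequality of Frankl (1982) and Kalai (1984). Set-pair inequalities also underlie representative families (Fomin et al. 2016). The weights in Theorem 2 come from work on isolating shortest paths. Planar area weights are due to Bourke et al. (2009) and Tewari and Vinodchandran (2012). Lemma 2 is an elementary form of the doubling constructions with quasi-polynomial range found in Kallampally and Tewari (2016) and van Melkebeek and Prakriya (2019). Those works use such weights to remove ties, whereas we change one weight afterwards to create many controlled ties.

Algorithm 2 adapts the chain-by-chain insertion used to sort partial orders (Faigle and Turán 1988, Daskalakis et al. 2011). Its analysis bounds independent sets in the graph of the path polytope, an analogue of the question that Kane et al. (2019) study for the Birkhoff polytope. For this we combine a theorem of Füredi (1983) with the halving argument known from conflict-free coloring of intervals (Even et al. 2003).

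## 3. Model formulation

**The evader's response.** The mean cost vector $\mu$ lies in $\mathbb C:=[0,1]^A$. Given a budget $K\ge1$, the leader's actions are
$$\mathcal B:=\{B\subseteq A:\ |B|\le K,\ \mathcal P(B)\ne\emptyset\}.$$
Number the arcs $1,\dots,m$. For sets of arcs $S$ and $P$, write $S\prec_\nu P$ if $\nu(S)<\nu(P)$, or if $\nu(S)=\nu(P)$ and $\sum_{a\in S}2^a<\sum_{a\in P}2^a$.

**Assumption 1.** *Under mean costs $\nu$, the response $S(B,\nu)$ to an action $B$ is the first path of $\mathcal P(B)$ in the order $\prec_\nu$.*

This is a concrete form of the consistent tie-breaking assumed by Borrero et al. (2025).

**Remark 1.** If $K$ is less than the size of a minimum cut, the condition $\mathcal P(B)\neq\emptyset$ is vacuous. For larger $K$, one can equivalently add $K+1$ source–sink arcs of known cost $L+1$ and allow all actions, since an action that disconnects $G$ then reveals nothing. ■

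**The initialization phase.** In period $t$ the leader implements $B^t$ and observes $S^t=S(B^t,\mu)$. Define
$$\mathcal U(\mu):=\{\nu\in\mathbb C: S(B,\nu)=S(B,\mu),\ B\in\mathcal B\},\qquad \mathcal U^t:=\{\nu\in\mathbb C: S(B^s,\nu)=S^s,\ s<t\}.$$
Let $\mathcal B^t$ be the set of actions $B$ for which $S(B,\cdot)$ is not constant on $\mathcal U^t$. A *procedure* chooses each action from the paths observed so far. It may stop only when $\mathcal B^t=\emptyset$, that is, when $\mathcal U^t=\mathcal U(\mu)$. The procedure of Borrero et al. (2025) is the following.

> **Algorithm 1** Initialization phase
>
> Set $t=1$.
> **While** $\mathcal B^t\ne\emptyset$: implement an arbitrary $B^t\in\mathcal B^t$, observe $S^t$, and increase $t$ by one.

We study three quantities.

- $\tau^{\max}(G,K)$ is the longest run of Algorithm 1, over all $\mu$ and all of its arbitrary choices.
- $\tau^*(G,K)$ is the minimum, over all procedures, of the longest run over $\mu$.
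- $\varphi(G,K)$ is the largest number of facets of the closure of $\mathcal U(\mu)$, over those $\mu$ for which it is full-dimensional.

Clearly $\tau^*\le\tau^{\max}$.

## 4. A Limit on All Procedures

Let $G$ be acyclic. A *lens* is an unordered pair of distinct subpaths, its *sides*, that share their first node, their last node, and no other node. Fix $\lambda\in\mathbb R^A$. A lens is *balanced* if its sides have equal $\lambda$-cost. An action $B$ *exposes* a lens if two $\lambda$-shortest paths of $\mathcal P(B)$ differ precisely in that lens. The next result gives a condition under which the exposed ties can be broken one at a time, so that each needs its own period.

**Lemma 1.** *Let $G$ be acyclic, $\lambda\in\mathbb R^A$ and $D\subseteq A$. Suppose that no path has two arcs in $D$, and that every balanced lens has exactly one arc in $D$. Let $Z$ be the number of lenses exposed by actions in $\mathcal B$.*

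*(i) There is $\mu$ such that $\mathcal U(\mu)$ is full-dimensional, its closure has at least $Z$ facets, and every procedure takes at least $Z$ periods on every vector in $\mathcal U(\mu)$.*

*(ii) Suppose that a randomized rule also observes independent Bernoulli costs on the traversed arcs. If, for every mean vector, it names $\mathcal U$ correctly with probability at least $3/4$ after $T$ periods, then $T\ge Z/2$.*

All our lower bounds on $\tau^*$ come from this lemma. They therefore hold on open sets of cost vectors, and they lose at most a factor of two if the leader uses cost observations and accepts some chance of error.

**Example 1.** Place $r\ge K$ pairs of parallel arcs in series. One period with $B=\emptyset$ reveals the cheaper arc of each pair and completes the phase. Now add a direct arc $e$ from the source to the sink. Give the arcs of each pair costs $0$ and $1$, give $e$ cost $K$, and take $D=\{e\}$. Every set of $K$ zero-cost arcs exposes a different lens. Thus one additional arc raises $\tau^*$ from $1$ to at least $\binom rK$. ■

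## 5. Length in Terms of the Budget

Let $H_{L,K}$ consist of two source–sink chains that share only their ends. Each chain is a series of $L$ bundles, and each bundle has $K+1$ parallel arcs. No set of $K$ arcs disconnects this network.

**Theorem 1.** *For every network $G$, acyclic or not, whose paths have at most $L$ arcs,*
$$\tau^{\max}(G,K)\le\binom{2L+K}{K}.$$
*Equality holds for $G=H_{L,K}$. Moreover,*
$$\min\{\tau^*(H_{L,K},K),\ \varphi(H_{L,K},K)\}\ \ge\ \frac1{2K+1}\binom{2L+K}{K}.$$

The worst-case length is thus polynomial in either of $L$ and $K$ when the other is fixed. The term $2L$ arises because each period settles a comparison between two paths, the actual response and a rival that was still possible.

**Example 2.** The largest test network of Borrero et al. (2025) has five layers of five nodes, with $L=6$ and $K=3$. It has $221{,}926$ actions, but Algorithm 1 stops within $\binom{15}{3}=455$ periods. The same bound holds for layers of any width. ■

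**Remark 2.** The standard branching scheme for most vital arcs is also a procedure. It starts from $\emptyset$ and, after an action $B$ with $|B|<K$, tries each feasible $B\cup\{a\}$ with $a\in S(B,\mu)$. It takes at most $\sum_{k\le K}L^k$ periods. This bound can be the smaller one for small $K$. For $K=L$ it is of order $L^L$, while Theorem 1 gives less than $(27/4)^L$. ■

The regret of period $t$ is $\max_{B\in\mathcal B}\mu(S(B,\mu))-\mu(S^t)$. By Theorem 1, Algorithm 1 accumulates regret at most $L\binom{2L+K}{K}$. No procedure improves on this by more than a factor polynomial in $L$ and $K$.

**Corollary 1.** *For $K\ge2$, there is a mean cost vector on $H_{L,K}$ under which every procedure accumulates regret at least $\frac1{8K^2}\binom{2L+K-2}{2L}$ before it stops.*

## 6. Length in Terms of the Topology

### 6.1. Acyclic networks

Theorem 1 describes the worst network for given $L$ and $K$. We now fix the network. Let $\Lambda$ be its number of lenses, and let $\Delta$ be the largest out-degree of a node other than the source.

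To apply Lemma 1, we start from weights under which no lens is balanced and the cost differences between sides take few values. Many lenses then have the same difference, and changing the weight of one arc balances them all. The weights come from the following fact. For $p\in[k]$, let $\beta_k(p):=\rho(k)-1-v(p)\ge 0$, where $2^{v(p)}$ is the largest power of two dividing $p$.

**Lemma 2.** *Let $I\subseteq[k]$ be an interval, let $q\ge2$ be an integer, and let $c_p$, $p\in I$, be integers with $0<|c_p|<q$. Then*
$$0<\Big|\sum_{p\in I}c_p\,q^{\beta_k(p)}\Big|<k\,q^{\rho(k)}.$$

**Theorem 2.** *Let $G$ be acyclic.*

*(i) For every $K$, $\tau^{\max}(G,K)\le\Lambda$ and $\varphi(G,K)\le\Lambda+2m$.*

*(ii) If $K\ge2L\Delta$, then*
$$\min\{\tau^*(G,K),\ \varphi(G,K)\}\ \ge\ \frac{\Lambda}{L\,m^{\rho(L)+2}}.$$
*If $G$ is also planar, the right-hand side can be replaced by $\Lambda/m^3$.*

In particular, a family of planar acyclic networks admits an initialization of polynomial length for all budgets if and only if it has polynomially many lenses. In that case Algorithm 1 already achieves polynomial length.

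**Example 3.** The network on $[n]$ with arcs $(i,i+1)$ and $(i,i+2)$ has exponentially many paths. It has only one lens for each pair of nonconsecutive nodes, so the phase lasts at most $\binom{n-1}{2}$ periods for every budget.

Consider instead a grid with $w$ rows and $\ell$ columns, and arcs from $(i,j)$ to $(i,j+1)$ and $(i+1,j+1)$. Join the source to the first column and the last column to the sink. Suppose that $4(\ell+1)\le K<w$, so that the leader cannot disconnect the grid. It is planar, with $\Delta=2$ and $4^{\ell-1}\le\Lambda\le m^24^\ell$. Hence $\tau^*$, $\tau^{\max}$ and $\varphi$ all equal $4^\ell$ up to factors polynomial in $m$. ■

**Remark 3.** Let $p_{uv}$, $a_{uv}$ and $\Lambda_{uv}$ count the subpaths, arcs and lenses from $u$ to $v$, with $p_{vv}=1$. Classifying ordered pairs of subpaths by their first common node after $u$ gives
$$p_{uv}^2=\sum_{x\ne u}(2\Lambda_{ux}+a_{ux})\,p_{xv}^2,\qquad u\ne v.$$
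This system is triangular, so $\Lambda$ can be computed in polynomial time. ■

### 6.2. Layered networks

Let $G_{\ell,w}$ have $\ell$ layers of $w$ nodes. It contains all arcs from the source to the first layer, from each layer to the next, and from the last layer to the sink. Its paths are the words in $[w]^\ell$.

Call two paths *neighbors* if the layers in which they differ form an interval, that is, if they differ in a single lens. If $K\ge2\ell w$, the leader can *compare* two neighbors in one period by blocking every other arc that leaves one of their nodes. The following procedure uses transitivity to skip most comparisons.

> **Algorithm 2** Initialization by insertion
>
> List the paths as $P_1,\dots,P_{w^\ell}$.
> **For** $i=2,\dots,w^\ell$:
> 1. Partially order $P_1,\dots,P_{i-1}$ by the transitive closure of the known preferences between neighbors.
> 2. Partition the earlier neighbors of $P_i$ into as few chains of this order as possible.
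> 3. Locate $P_i$ in each chain by binary search.

Its length depends on how many paths can be chosen with no two of them neighbors.

**Lemma 3.** *For each $\ell$ there is a constant $C_\ell$ such that every set of paths of $G_{\ell,w}$ containing no two neighbors has at most $C_\ell\,w^{\ell-\rho(\ell)}$ elements.*

**Theorem 3.** *Fix $\ell\ge1$ and let $\gamma:=2\ell-\lfloor\log_2\ell\rfloor-1$.*

*(i) If $q:=\min\{\lfloor w/2\rfloor,\lfloor K/(2\ell)\rfloor\}\ge2$, then $\tau^*(G_{\ell,w},K)$ and $\varphi(G_{\ell,w},K)$ are at least $q^\gamma/\ell$.*

*(ii) For $K\ge2\ell w$ and $w\to\infty$,*
$$\tau^{\max}(G_{\ell,w},K)=\Theta(w^{2\ell}),\qquad \varphi(G_{\ell,w},K)=\Theta(w^\gamma),$$
*and Algorithm 2 determines $\mathcal U$ in $O(w^\gamma\log w)$ periods.*

With three layers, for instance, Algorithm 1 can take order $w^6$ periods. Algorithm 2 takes $O(w^4\log w)$, and every procedure needs order $w^4$ in the worst case. For general fixed $\ell$ we have $m=O(w^2)$ and $\rho(\ell)\ge\log_2L$. Thus $\Lambda/\tau^*\ge m^{\frac12\log_2L-o(1)}$ as $w\to\infty$, and the exponent of $m$ in Theorem 2(ii) has the right order.

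## 7. Conclusions

The length of the initialization phase is bounded independently of the size of the network, but it can be exponential when both the budget and the paths are large. The original procedure is optimal within a factor $2K+1$ over all networks with given $L$ and $K$. For large budgets, it is also optimal within a polynomial factor on every planar acyclic network. On dense layered networks, a better order of interdictions saves a quasi-polynomial factor. Substantially larger worst-case savings require a policy that learns only part of $\mathcal U$.

We have not closed the factor $2K+1$ in Theorem 1. On layered networks with $K$ proportional to $w$ but below $w$, our results place the optimal exponent between $\gamma$ and $2\ell$ without determining it. All our lower bounds are worst-case, and the expected length under random mean costs remains open.

## References

Anthony, M., Brightwell, G. and Shawe-Taylor, J. (1995), 'On specifying Boolean functions by labelled examples', *Discrete Applied Mathematics* **61**, 1–25.

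Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Sauré, D. and Trigo, N. (2025), 'Optimal sequential stochastic shortest path interdiction', manuscript.

Bourke, C., Tewari, R. and Vinodchandran, N. V. (2009), 'Directed planar reachability is in unambiguous log-space', *ACM Transactions on Computation Theory* **1**(1).

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J. and Woodruff, D. P. (2025), 'Combinatorial optimization using comparison oracles', arXiv:2511.15142.

Daskalakis, C., Karp, R. M., Mossel, E., Riesenfeld, S. J. and Verbin, E. (2011), 'Sorting and selection in posets', *SIAM Journal on Computing* **40**(3), 597–622.

Even, G., Lotker, Z., Ron, D. and Smorodinsky, S. (2003), 'Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks', *SIAM Journal on Computing* **33**(1), 94–136.

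Faigle, U. and Turán, G. (1988), 'Sorting and recognition problems for ordered sets', *SIAM Journal on Computing* **17**(1), 100–113.

Fomin, F. V., Lokshtanov, D., Panolan, F. and Saurabh, S. (2016), 'Efficient computation of representative families with applications in parameterized and exact algorithms', *Journal of the ACM* **63**(4).

Frankl, P. (1982), 'An extremal problem for two families of sets', *European Journal of Combinatorics* **3**, 125–127.

Füredi, Z. (1983), 'On finite set-systems whose every intersection is a kernel of a star', *Discrete Mathematics* **47**, 129–132.

Goldman, S. A. and Kearns, M. J. (1995), 'On the complexity of teaching', *Journal of Computer and System Sciences* **50**(1), 20–31.

Kalai, G. (1984), 'Intersection patterns of convex sets', *Israel Journal of Mathematics* **48**, 161–174.

Kallampally, V. A. T. and Tewari, R. (2016), 'Trading determinism for time in space bounded computations', arXiv:1606.04649.

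Kane, D. M., Lovett, S., Moran, S. and Zhang, J. (2017), 'Active classification with comparison queries', *Proceedings of FOCS 2017*.

Kane, D. M., Lovett, S. and Rao, S. (2019), 'The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes', *SIAM Journal on Computing* **48**(4).

Tewari, R. and Vinodchandran, N. V. (2012), 'Green's theorem and isolation in planar graphs', *Information and Computation* **215**, 1–7.

van Melkebeek, D. and Prakriya, G. (2019), 'Derandomizing isolation in space-bounded settings', *SIAM Journal on Computing* **48**(3).

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis* **18**(3), 218–244.

## Appendix A: Proofs of main results

Besides Dilworth's theorem, we use two published results.

*Skew set-pair inequality* (Frankl 1982, Kalai 1984). Let $(A_i,B_i)$, $i\in[r]$, be pairs of sets with $|A_i|\le a$, $|B_i|\le b$ and $A_i\cap B_i=\emptyset$. If $B_i\cap A_j\ne\emptyset$ whenever $i<j$, then $r\le\binom{a+b}{b}$.

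*Füredi's theorem* (Füredi 1983). An *$s$-star with kernel $C$* consists of $s$ distinct sets whose pairwise intersections all equal $C$. For all $k$ and $s$ there is $c(k,s)>0$ with the following property. Every finite family $\mathcal F$ of $k$-element sets has a subfamily $\mathcal F^*$ with $|\mathcal F^*|\ge c(k,s)|\mathcal F|$, in which the intersection of any two distinct members is the kernel of an $s$-star in $\mathcal F^*$.

We also use an exchange property of acyclic networks. Two distinct paths $S$ and $P$ visit their common nodes in the same order. Between consecutive common nodes they either use the same arc or form a lens; we call these the lenses of $(S,P)$. Choosing either side of each such lens gives a path contained in $S\cup P$. The order $\prec_\nu$ is unchanged by adding a common disjoint set of arcs, so we obtain the following.

**(E)** A path $S\in\mathcal P(B)$ equals $S(B,\nu)$ if and only if, for every other $P\in\mathcal P(B)$ and every lens of $(S,P)$, the side in $S$ precedes the side in $P$ under $\prec_\nu$.

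**Proof of Lemma 1.** Let $h(v)$ be the largest number of arcs on a subpath from the source to $v$. Adding $C(h(v)-h(u))$ to the cost of each arc $(u,v)$ preserves cost differences between subpaths with the same ends. By taking $C$ large and rescaling, we may assume that $\lambda\in(0,1)^A$.

Let $S\ne P$ be $\lambda$-shortest in $\mathcal P(B)$. Every lens of $(S,P)$ is balanced, since otherwise an exchange would shorten one of the two paths. Each such lens therefore has an arc in $D$. If there were two of them, an exchange would give a path with two arcs in $D$. So there is exactly one lens, and exactly one of $S$ and $P$ meets $D$. Among three paths, two would both meet $D$ or both miss it. Hence $\mathcal P(B)$ has at most two $\lambda$-shortest paths, and each action exposes at most one lens.

Represent an exposed lens by the vector $z$ equal to $+1$ on the side that meets $D$, $-1$ on the other side, and $0$ elsewhere. Then $\lambda^\top z=0$ and $\mathbf 1_D^\top z=1$. Distinct lenses are distinct cycles of the underlying undirected graph, so neither contains the other. Thus $z^\top z'\le|z|-1$ for $z'\ne z$. For $\epsilon>0$, set
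$$\mu:=\lambda+\epsilon\mathbf 1_D,\qquad \nu^z:=\lambda+\epsilon\big((|z|-\tfrac12)\mathbf 1_D-z\big).\tag{1}$$
Then
$$\mu^\top z=\epsilon,\qquad(\nu^z)^\top z=-\epsilon/2,\qquad(\nu^z)^\top z'\ge\epsilon/2\quad\text{for } z'\ne z.\tag{2}$$

Let $V\subset(0,1)^A$ be an open ball around $\lambda$ on which every response is $\lambda$-shortest. Take $\epsilon$ so small that the vectors in (1) lie in $V$. On $V$, the response to an action that exposes no lens is constant. The response to an action that exposes $z$ is the path missing $D$ if $\nu^\top z>0$, and the other path if $\nu^\top z<0$.

By (2), the responses under $\mu$ and $\nu^z$ differ exactly at the actions that expose $z$. A procedure run on $\mu$ cannot stop while $\nu^z\in\mathcal U^t$, so it must expose each of the $Z$ lenses. This takes $Z$ periods, and the run is the same for every vector in $\mathcal U(\mu)$.

Within $V$, the closure of $\mathcal U(\mu)$ is given by the inequalities $\nu^\top z\ge0$, all of which are strict at $\mu$. The segment from $\mu$ to $\nu^z$ contains a point at which only the inequality for $z$ is tight. Each inequality therefore defines a different facet, which proves (i).

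For (ii), the rule exposes at most $T$ lenses, so under $\mu$ some $z$ is exposed with probability at most $T/Z$. Couple the runs under $\mu$ and $\nu^z$ so that they use the same internal randomness, and their cost sequences differ with probability at most $T|\mu-\nu^z|$. The runs coincide unless the costs differ or $z$ is exposed. Both outputs are correct, and hence different, with probability at least $1/2$. Therefore $1/2\le T/Z+T\max_z|\mu-\nu^z|$. Letting $\epsilon\to0$ gives the result. ■

**Proof of Theorem 1.** *Upper bound.* Consider a run of Algorithm 1. Since $B^t\in\mathcal B^t$, there is $\nu^t\in\mathcal U^t$ with $P^t:=S(B^t,\nu^t)\ne S^t$. The set $A^t:=S^t\cup P^t$ has at most $2L$ arcs and is disjoint from $B^t$.

Reorder the periods by placing $s$ before $t$ if $S^t\prec_\mu S^s$, or if $S^s=S^t$ and $s<t$. This is a linear order. We claim that $B^s\cap A^t\ne\emptyset$ whenever $s$ is placed before $t$.

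In the first case $B^s$ meets $S^t$, because the evader chose the less preferred path $S^s$ in period $s$. In the second case $P^t\prec_{\nu^t}S^t=S^s$, because both $P^t$ and $S^t$ avoid $B^t$. Also $S(B^s,\nu^t)=S^s$, because $\nu^t\in\mathcal U^t$ and $s<t$. Hence $B^s$ meets $P^t$. The skew set-pair inequality now bounds the number of periods by $\binom{2L+K}{K}$.

*Equality.* Label the arcs of each bundle of $H_{L,K}$ by $0,\dots,K$. For $x,y\in\{0,\dots,K\}^L$, let $X(x)$ be the path that uses arc $x_i$ in bundle $i$ of the first chain, and define $Y(y)$ likewise in the second chain. Let $B(x,y)$ block the arcs labeled below $x_i$ in bundle $i$ of the first chain and below $y_i$ in bundle $i$ of the second, for all $i$. There are $\binom{2L+K}{K}$ pairs with $|x|+|y|\le K$, and each gives a feasible action.

Let $\mu$ equal $j/(2K)$ on the arcs labeled $j$ in the first chain, and $1$ on the second chain. The response to $B(x,y)$ is then $X(x)$. Implement all these actions in order of increasing $|x|$ and, for equal $|x|$, of decreasing $|y|$. We show that each action belongs to $\mathcal B^t$ when its turn comes.

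Fix $(x,y)$ and let $\delta:=1/(4K)$. Define $\nu$ on arc $j$ of bundle $i$ as
$$\min\{j,x_i\}+\delta(j-x_i)^+\quad\text{in the first chain},$$
$$\frac{|x|-1/2}{L}+\delta\min\{j,y_i\}+(j-y_i)^+\quad\text{in the second chain}.$$
All paths have $L$ arcs, so an increasing affine map moves $\nu$ into $\mathbb C$ without changing any response. Costs increase strictly with $j$, so the response to $B(x',y')$ under $\nu$ is $X(x')$ or $Y(y')$. An earlier pair $(x',y')$ is of one of two kinds.

- If $x'\ne x$ and $|x'|\le|x|$, then $x'_i<x_i$ for some $i$. Hence $\nu(X(x'))\le|x|-\frac34<|x|-\frac12\le\nu(Y(y'))$.
- If $x'=x$, $y'\ne y$ and $|y'|\ge|y|$, then $y'_i>y_i$ for some $i$. Hence $\nu(Y(y'))\ge|x|+\frac12>|x|=\nu(X(x))$.

So $\nu$ explains all earlier observations. However, $\nu(Y(y))\le|x|-\frac14<\nu(X(x))$, so $\nu$ and $\mu$ give different responses to $B(x,y)$, as required.

*All procedures.* For some $d\in\{-K,\dots,K\}$, at least a fraction $1/(2K+1)$ of the feasible pairs satisfy $|x|-|y|=d$. Let $\lambda$ equal $j$ on the arcs labeled $j$ in the first chain, and $j+d/L$ on those in the second. Let $D$ be the first bundle of the second chain.

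A lens either consists of two arcs of one bundle, and is then unbalanced, or has the form $\{X(x),Y(y)\}$, and then has exactly one arc in $D$. For each feasible pair with $|x|-|y|=d$, the action $B(x,y)$ exposes $\{X(x),Y(y)\}$. Lemma 1 completes the proof. ■

**Proof of Corollary 1.** Repeat the last construction, choosing $d$ so that at least $\frac1{2K}\binom{2L+K-2}{2L}$ pairs satisfy $|x|+|y|\le K-2$ and $|x|-|y|=d$. Move $\lambda$ into $(0,1)^A$ by the map $c\mapsto(c+K+1)/(3K+2)$, and take $\mu$ from (1).

By the proof of Lemma 1, each of these pairs requires its own period, in which the response is $X(x)$. Increasing $x_1$ and $y_1$ by one gives a feasible action whose response costs $1/(3K+2)$ more. Each such period therefore has regret at least $1/(3K+2)\ge1/(4K)$. ■

**Proof of Lemma 2.** Between two integers with the same value of $v$ lies one with a larger value. Hence a unique $p^*\in I$ maximizes $v$, and so minimizes $\beta_k$. Every term of the sum is divisible by $q^{\beta_k(p^*)+1}$ except the term for $p^*$, so the sum is nonzero. Each term has absolute value below $q^{\rho(k)}$, which gives the upper bound. ■

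**Proof of Theorem 2.** *(i)* Take $\nu^t$ and $P^t$ as in the proof of Theorem 1, and assign to period $t$ one lens of $(S^t,P^t)$. By (E), $\mu$ and $\nu^t$ order its sides differently. For $t'>t$, the vector $\nu^{t'}$ explains period $t$, so it orders these sides as $\mu$ does. Different periods thus receive different lenses, and $\tau^{\max}\le\Lambda$.

By (E) again, $\mathcal U(\mu)$ consists of the vectors in $\mathbb C$ that order the sides of certain lenses as $\mu$ does. This is at most one linear inequality, strict or weak, for each lens. Hence $\varphi\le\Lambda+2m$.

*(ii)* We may assume $\Lambda\ge1$. We first find $\omega\in\mathbb R^A$ under which the sides of every lens differ in cost by a nonzero integer of absolute value at most $W$, where $W=Lm^{\rho(L)}$ in general and $W=m$ in the planar case.

With $h$ as in the proof of Lemma 1, say that the arc $(u,v)$ *spans* the positions $h(u)+1,\dots,h(v)$, which lie in $[L]$. For the arc numbered $a$, set
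$$\omega_a:=(a-1)\sum_{p\text{ spanned by }a}m^{\beta_L(p)}.$$
Each side of a lens from $u$ to $v$ spans each of the positions $h(u)+1,\dots,h(v)$ exactly once, and the two sides do so with different arcs. Lemma 2 with $q=m$ gives the claim.

If $G$ is planar, fix an embedding. The signed counterclockwise boundary vectors of the bounded faces are linearly independent, so some $\omega$ has inner product $1$ with each of them. The signed vector of a lens is, up to sign, the sum of the boundary vectors of the faces it encloses. Its sides therefore differ in cost by the number of these faces, which is between $1$ and $m$.

Now label each lens by $(e,e',d)$, where $e<e'$ are the first arcs of its sides and $d$ is the $\omega$-cost of the side through $e$ minus that of the other side. There are at most $\binom m2\cdot2W\le m^2W$ labels. So some label $(e,e',d)$ is shared by a family $\mathcal L$ of at least $\Lambda/(m^2W)$ lenses.

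Let $u$ be the common tail of $e$ and $e'$, and fix a subpath $Q$ from the source to $u$. Let $E:=\{e,e'\}$ if $u$ is the source, and otherwise let $E$ consist of the first arc of $Q$. Obtain $\lambda$ from $\omega$ by subtracting $d$ on $e$, and adding a large constant $M$ on every arc outside $E$ that leaves the source.

The lenses in $\mathcal L$ are now balanced. For a lens that does not contain $e$, the cost difference has changed by $0$ or $\pm M$, so it is still nonzero when $M>W$. The hypotheses of Lemma 1 therefore hold with $D=\{e\}$.

It remains to expose each lens of $\mathcal L$. Extend its sides to paths $S$ and $P$, using $Q$ and a common continuation to the sink. Block every arc outside $S\cup P$ whose tail is a node of $S\cup P$ other than the source. This takes at most $2L\Delta\le K$ arcs. The only remaining paths that start in $E$ are $S$ and $P$, and all other paths are more expensive when $M$ is large. Thus $Z\ge\Lambda/(m^2W)$, and Lemma 1 gives both bounds. ■

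**Proof of Lemma 3.** Identify a path with the set of its $\ell$ interior nodes. Let $\mathcal F$ contain no two neighbors, and take $\mathcal F^*$ from Füredi's theorem with $k=\ell$ and $s=\ell+1$. Call the intersection of two distinct members of $\mathcal F^*$ a *kernel*.

The intersection of two kernels $C$ and $C'$ is a kernel. Indeed, the $\ell+1$ members of a star are disjoint outside its kernel. We can therefore choose $F$ in a star with kernel $C$ so that $F\setminus C$ misses $C'$, and then $F'$ in a star with kernel $C'$ so that $F'\setminus C'$ misses $F$. Then $F\cap F'=F\cap C'=C\cap C'$. This set has fewer than $\ell$ elements, so $F\ne F'$.

Fix $x\in\mathcal F^*$. Call $J\subseteq[\ell]$ *free* if deleting from $x$ its nodes in the layers $J$ leaves a kernel. Free sets are nonempty, and by the previous paragraph they are closed under union. No interval is free, since two members with the corresponding intersection would be neighbors. Consequently, every interval $I$ contains a position that lies in no free subset of $I$.

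Start with $I_1:=[\ell]$. Given $I_j$, choose such a position $p_j\in I_j$, and let $I_{j+1}$ be the longer of the two parts of $I_j\setminus\{p_j\}$ on either side of $p_j$. Since $|I_{j+1}|\ge\lfloor|I_j|/2\rfloor$, this produces $\rho(\ell)$ distinct positions. Let $J(x)$ be the set of these positions.

No subset of $J(x)$ is free. To see this, let $j$ be the least index such that $p_j$ belongs to the subset. The subset then lies in $I_j$ and contains $p_j$, so it is not free by the choice of $p_j$.

It follows that no other member of $\mathcal F^*$ agrees with $x$ in all layers outside $J(x)$. So $x$ is determined by $J(x)$ and its nodes in the other layers. Therefore
$$c(\ell,\ell+1)\,|\mathcal F|\le|\mathcal F^*|\le\binom{\ell}{\rho(\ell)}w^{\ell-\rho(\ell)}.\qquad■$$

**Proof of Theorem 3.** Write $\rho=\rho(\ell)$.

*(i)* Choose two copies $X$ and $Y$ of $G_{\ell,q}$ in $G_{\ell,w}$ that share only the source and the sink. In each copy, label the nodes of every layer $0,\dots,q-1$. An arc of a copy has $\lambda$-cost $j\,q^{\beta_\ell(p)}$ if it enters node $j$ of layer $p$, and cost $0$ if it enters the sink. These costs sum to less than $M:=\ell q^\rho$ along any subpath. Give each arc $a$ outside the copies cost $M2^a$. Let $D$ be the set of arcs of $Y$ that leave the source.

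A lens with an arc outside the copies is unbalanced, because such arcs contribute a nonzero multiple of $M$ to the difference between its sides. A lens within one copy is unbalanced by Lemma 2, applied to its interior layers. Every other lens consists of a path of $X$ and a path of $Y$, and has exactly one arc in $D$. So Lemma 1 applies.

Let $n_c$ be the number of paths of cost $c$ in $X$, which is the same as in $Y$. These costs are integers in $[0,M)$. By the Cauchy–Schwarz inequality, the number of balanced lenses is
$$\sum_cn_c^2\ \ge\ \frac{q^{2\ell}}{M}=\frac{q^\gamma}{\ell}.$$
To expose one, block in each copy the other arcs of that copy that leave a node of the chosen path. This takes $2\ell(q-1)\le K$ arcs. Every other remaining path uses an arc outside the copies and costs more than $M$. Hence $Z\ge q^\gamma/\ell$.

*(ii)* Comparing two neighbors blocks at most $(2\ell-1)w\le K$ arcs and leaves exactly those two paths. Every lens extends to a pair of neighbors. Together with (E), this shows that $\mathcal U(\mu)$ is the set of $\nu\in\mathbb C$ that order every pair of neighbors as $\mu$ does. Let $\alpha:=C_\ell w^{\ell-\rho}$.

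*Algorithm 2.* Suppose that, before step $i$, the observations determine the preference between any two neighbors among $P_1,\dots,P_{i-1}$. The partial order formed in step $i$ then agrees with $\prec_\nu$ for every $\nu$ that explains the observations. Its antichains contain no two neighbors, so they have size at most $\alpha$ by Lemma 3. By Dilworth's theorem, at most $\alpha$ chains are needed.

Each binary search takes at most $1+\ell\log_2w$ comparisons. By transitivity, it determines the preference between $P_i$ and every member of the chain, so the supposition carries over to step $i+1$. The algorithm thus determines $\mathcal U(\mu)$ within $w^\ell\alpha(1+\ell\log_2w)=O(w^\gamma\log w)$ periods.

*Facets.* Consider the partial order on all paths generated by the preferences between neighbors under $\mu$. The inequalities for its covering pairs define $\mathcal U(\mu)$ within $\mathbb C$. The paths covered by a given path form an antichain, so there are at most $w^\ell\alpha$ covering pairs. Since $m=2w+(\ell-1)w^2=O(w^\gamma)$, we get $\varphi\le w^\ell\alpha+2m=O(w^\gamma)$. Part (i) gives the matching lower bound.

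*Algorithm 1.* Theorem 2(i) gives $\tau^{\max}\le\Lambda\le w^{2\ell}$. For the lower bound, take $X$, $Y$ and $D$ as in (i), with $q=\lfloor w/2\rfloor$. Let $\mu$ be $0$ on $X$ and $1$ elsewhere. Compare every path of $X$ with every path of $Y$, in any order. The evader always chooses the path in $X$.

For one such pair $(S,P)$, with $S$ in $X$, put $z=\mathbf 1_P-\mathbf 1_S$ and define $\nu^z$ by (1) with $\lambda\equiv\frac12$ and $\epsilon$ small. The computation in (2) shows that $\nu^z$ reverses this comparison and none of the others. Each comparison therefore belongs to $\mathcal B^t$ when it is made, and $\tau^{\max}\ge\lfloor w/2\rfloor^{2\ell}$. ■
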